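# A short proof of the sample-complexity theorem for stochastic Pauli-path gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling Pauli paths gives classical estimates of the gradients of variational quantum circuits. For their stochastic Pauli-path simulator (`SPPS`), Zhang et al. proved that the estimate is unbiased and bounded the number of paths it needs. Their proof combines a gate-by-gate variance calculation, a second gate-by-gate calculation for the range, the parameter-shift rule, Bernstein's inequality and a union bound. Here we give a short proof that quotes no concentration theorem. It rests on the first absolute moment of the estimator, from which the sampling probabilities cancel. The estimator, hypotheses and leading constant are unchanged. The conclusion is slightly stronger: for $L$ parameters and failure probability $\delta$, the factor $\ln(2L/\delta)$ becomes $\ln(2/\delta)$.

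## I. Introduction

Classical simulation of quantum circuits serves both to design quantum algorithms and to test claims of quantum advantage. Pauli-based simulation (`PBS`) expands an evolved observable as a sum over paths of Pauli operators. When only a mean value is wanted, sampling these paths has a very short analysis [2–4]. Each branch is chosen in proportion to the magnitude of its coefficient, every sample is then bounded, and Hoeffding's inequality applies.

Gradients need more care, because a branch with coefficient zero can have derivative one. The `SPPS` method of Zhang et al. [1] therefore adds a constant $a>0$ to each branch weight. Their main theorem (Theorem 2 of Ref. [1], formalized in its App. E) states that the resulting gradient estimate is unbiased. It also states that, for $\delta\in(0,1)$ and $0<\epsilon<\sqrt{L\kappa}$,

$$
B=\left\lceil \frac{4L\kappa\,(1+2a)^L}{a\epsilon^2}\,\ln\frac{2L}{\delta}\right\rceil,
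\qquad \kappa=\kappa(\theta)=\prod_{j=1}^L\bigl(1+|\sin2\theta_j|\bigr),
\tag{1}
$$

paths give Euclidean error at most $\epsilon$ with probability at least $1-\delta$. Hoeffding's inequality, applied to the bound on each coordinate, would lose a further factor $(1+2a)^L/a$. Ref. [1] avoids this loss by following the variance through the circuit. This suggests a question:

> *Can Eq. (1) be proved without following the variance through the circuit?*

We show that it can. Each coordinate of a gradient sample has the form $g=h'/p$, where $h'$ is the derivative of a path contribution and $p$ is the probability of the path. The second moment $\sum (h')^2/p$ depends on the smoothed probabilities. The first absolute moment $\sum|h'|$ does not involve them. Since $\mathbb E g^2\le\max|g|\cdot\mathbb E|g|$, the smoothing has to be examined only once, to bound $\max|g|$. Nothing is lost relative to Ref. [1].

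In summary, this note does three things. (i) It replaces the variance calculation by the observation above (Lemma 1). (ii) It derives the tail bound directly, and removes $L$ from the logarithm in Eq. (1) (Theorem 2). These two steps are the whole proof of the main theorem and occupy App. B. (iii) It gives brief derivations of the accompanying results of Ref. [1] on truncation bias (Theorem 1) and convergence (Corollary 1). The main proof uses neither.

## II. Preliminary

We recall the path expansion and then discuss earlier work.

**Circuits and observables.** Let $\mathcal P_n=\{\pm1\}\times\{I,X,Y,Z\}^{\otimes n}$. Fix an arbitrary $n$-qubit state $\rho$, generators $G_1,\dots,G_L\in\mathcal P_n$ and Clifford gates $V_1,\dots,V_L$. For $\theta\in\mathbb R^L$, put

$$
U(\theta)=\prod_{j=1}^L e^{-i\theta_jG_j/2}\,V_j,
\qquad
f(\theta)=\operatorname{Tr}\bigl[O\,U(\theta)\rho\,U(\theta)^\dagger\bigr].
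$$

The observable $O$ lies in $\mathcal P_n$, except in Corollary 1. We write $\partial_k=\partial/\partial\theta_k$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices.

**`PBS` methods.** Conjugate $O$ by the gates in the order $j=1,\dots,L$. A Clifford gate maps a Pauli operator $P$ to another one. The $j$-th rotation fixes $P$ if $P$ commutes with $G_j$. Otherwise it produces two branches,

$$
P\mapsto\cos\theta_j\,P+\sin\theta_j\,(iG_jP).
$$

This generates a finite tree that does not depend on $\theta$. Let $\Omega$ be its set of root-to-leaf paths, and let $\mathcal A(\omega)$ be the set of rotations at which the path $\omega$ branches. For $j\in\mathcal A(\omega)$, let $\psi_j=\psi_j(\omega)$ be the factor, $\cos\theta_j$ or $\sin\theta_j$, that $\omega$ selects. Then

$$
f=\sum_{\omega\in\Omega}h_\omega,
\qquad
h_\omega=\tau_\omega\prod_{j\in\mathcal A(\omega)}\psi_j .
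\tag{2}
$$

Here $\tau_\omega\in[-1,1]$ is the expectation in $\rho$ of the Pauli operator at the leaf. It does not depend on $\theta$.

**Related works.** Sampling in proportion to coefficient magnitudes was used by Pashayan, Wallman and Bartlett [2] and developed for Pauli operators in Refs. [3, 4]. Those works bound the cost by a product of $\ell_1$ norms, and our first-moment estimate applies the same bound to a differentiated circuit. Bounding importance weights by modifying the sampling law is the idea of Hesterberg's defensive sampling [5]. Recent work treats gradients of truncated propagation [6] and randomized propagation of whole Pauli sums [7], which are different estimators. To our knowledge, App. E of Ref. [1] is the only earlier proof of Eq. (1). The range and variance bounds in Lemma 1 are due to that paper, and we contribute a shorter derivation.

The probabilistic devices are classical. The exponential-moment method goes back to Bernstein and Chernoff [8]. Bounding a second moment by the range times the mean underlies multiplicative Chernoff bounds, such as the zero-one estimator theorem of Karp, Luby and Madras [9]. The hyperbolic cosine of a norm was used by Pinelis [10]. Quoting his vector Bernstein inequality would also remove $L$ from the logarithm, but here a standard application of convexity suffices.

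## III. Gradient bias of truncation-based `PBS`

A truncation-based simulator replaces $f$ by $\hat f=\sum_{\omega\in\hat\Omega}h_\omega$ for some $\hat\Omega\subsetneq\Omega$. Ref. [1] motivates sampling by the following result, which we reprove in App. A.

**Theorem 1** (Theorem 1 of Ref. [1]). *Let $\rho=(|0\rangle\langle0|)^{\otimes n}$, and suppose that $f$ is not constant. For each $\epsilon\in(0,1)$, there are a set $\hat\Omega\subsetneq\Omega$ and a nonempty open region $\Theta\subset\mathbb R^L$ on which $|\hat f-f|\le\epsilon$ and $\|\nabla\hat f-\nabla f\|_2\ge1-\epsilon$.*

Thus a path can matter for the gradient even where its value is negligible. This is why the sampler below gives every path positive probability.

## IV. `SPPS`: a first-moment analysis

Sec. IV A specifies the estimator of Ref. [1], and Sec. IV B states its guarantees.

### A. Algorithm framework of `SPPS`

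Fix $\theta\in\mathbb R^L$ and $a>0$, and put $u_j=|\cos\theta_j|+|\sin\theta_j|$. Since $u_j^2=1+|\sin2\theta_j|$,

$$
u_j\ge1,\qquad \prod_{j=1}^Lu_j=\sqrt\kappa .
\tag{3}
$$

**Step (i): Path sampling.** Walk down the tree from its root. At a branching at rotation $j$, take the branch with factor $\psi_j$ with probability $(|\psi_j|+a)/(u_j+2a)$. The path $\omega$ is drawn with probability

$$
p(\omega)=\prod_{j\in\mathcal A(\omega)}\frac{|\psi_j|+a}{u_j+2a}>0 .
\tag{4}
$$

**Step (ii): Reweighting.** Form the vector $g(\omega)=\nabla h_\omega/p(\omega)$.

**Step (iii): Averaging.** From independent paths $\omega^{(1)},\dots,\omega^{(B)}$, output

$$
\tilde g=\frac1B\sum_{b=1}^Bg\bigl(\omega^{(b)}\bigr).
\tag{5}
$$

**Remark.** This is the form of the estimator analyzed in App. E of Ref. [1]. It agrees with the tangent and cotangent formula in that paper's main text wherever the latter is defined.

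### B. Theoretical analysis of `SPPS`

The proofs for this subsection are in Apps. B and C.

**Theorem 2** (Main theorem). *The estimator in Eq. (5) is unbiased. With $\mathcal O\bigl((1+2a)^L\kappa L\ln(2/\delta)/(a\epsilon^2)\bigr)$ paths, its Euclidean error is at most $\epsilon$ with probability at least $1-\delta$.*

Theorem 3 gives the constants and the range of $\epsilon$. The proof uses two facts about the tree. First, the numerator of Eq. (4) dominates $a|\partial_kh_\omega|$, which bounds every sample. Second, differentiation only exchanges $|\cos\theta_k|$ with $|\sin\theta_k|$. The total absolute weight of the differentiated tree is therefore at most $\sqrt\kappa$, just as for the original tree.

The same two facts yield the convergence guarantee.

**Corollary 1** (Corollary 2 of Ref. [1]). *Let $O\ne0$ be an observable with $N_O$ Pauli terms, and let $\epsilon>0$. With a suitable step size and smoothing constant, gradient descent driven by `SPPS` satisfies $\min_{t\le T}\mathbb E\|\nabla f(\theta^{(t)})\|_2^2\le\epsilon$ for $T=\lceil36L^3\|O\|_2^4/\epsilon^2\rceil$. It uses at most $2N_O\kappa_TT$ paths, where $\kappa_T=\max_{t\le T}\kappa(\theta^{(t)})$.*

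**Comparison with the original proof.** Unbiasedness is the usual importance-sampling identity in both proofs. The other steps compare as follows.

| Step | App. E of Ref. [1] | App. B below |
|---|---|---|
| Variance | Squared coefficients over smoothed probabilities, bounded in four cases and combined layer by layer | Range times first absolute moment, in which the probabilities cancel |
| Range | A second pass through the four cases | One comparison of products |
| Centering | Parameter-shift bound on the exact gradient | No such bound needed |
| Scalar concentration | Bernstein's inequality, quoted | One line from $e^x\le1+x+x^2$ |
| Euclidean norm | Union bound, giving $\ln(2L/\delta)$ | Convexity, giving $\ln(2/\delta)$ |

## V. Conclusion

The sample-complexity theorem for `SPPS` follows from a bound on each sample and a bound on its mean magnitude. Only the first depends on the sampling rule, and the second is the familiar $\ell_1$ bound for Pauli paths. The resulting proof covers every state, every parameter vector and every $a>0$, and it sharpens the logarithmic factor in the original theorem.

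## Appendix A: Dropping one path biases the gradient (Proof of Theorem 1)

As in Ref. [1], we delete a single path. A Lipschitz bound replaces the trigonometric estimates used there.

*Proof.* For the given state, every $\tau_\omega$ lies in $\{0,\pm1\}$. Since $f$ is not constant, some path $\omega$ has $|\tau_\omega|=1$ and branches at some rotation $k$. Put $\hat\Omega=\Omega\setminus\{\omega\}$, so that $f-\hat f=h_\omega$.

Choose $\theta^*$ with $\psi_k=0$ and with $\psi_j=1$ for all other $j\in\mathcal A(\omega)$. Then $h_\omega(\theta^*)=0$ and $|\partial_kh_\omega(\theta^*)|=1$. All partial derivatives of $h_\omega$ and of $\partial_kh_\omega$ have magnitude at most one. Hence both functions stay within $\epsilon$ of their values at $\theta^*$ on $\Theta=\{\theta:\|\theta-\theta^*\|_1<\epsilon\}$. ∎

## Appendix B: The first absolute moment controls the gradient error (Proof of Theorem 2)

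This appendix uses only Eqs. (2)–(5). Put

$$
M=\frac{(1+2a)^L}{a}\sqrt\kappa,
\qquad
v=M\sqrt\kappa=\frac{(1+2a)^L}{a}\,\kappa .
$$

### 1. Single-sample bounds

**Lemma 1.** *For $\omega\sim p$, each coordinate $g_k$ of $g(\omega)$ satisfies*

$$
\mathbb Eg_k=\partial_kf,\qquad |g_k|\le M,\qquad \mathbb E|g_k|\le\sqrt\kappa .
$$

*In particular, $\mathbb Eg_k^2\le M\,\mathbb E|g_k|\le v$.*

*Proof.* The probabilities cancel in both $\mathbb Eg_k=\sum_\omega\partial_kh_\omega=\partial_kf$ and $\mathbb E|g_k|=\sum_\omega|\partial_kh_\omega|$. We need only consider paths with $k\in\mathcal A=\mathcal A(\omega)$, since $\partial_kh_\omega=0$ for the others.

Comparing factors, and using Eq. (4) and $1\le u_j+2a\le(1+2a)u_j$, gives

$$
a|\partial_kh_\omega|
\le a\!\prod_{j\in\mathcal A\setminus\{k\}}\!|\psi_j|
\le\prod_{j\in\mathcal A}\bigl(|\psi_j|+a\bigr)
=p(\omega)\prod_{j\in\mathcal A}(u_j+2a)
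\le p(\omega)\,(1+2a)^L\sqrt\kappa .
$$

This says that $|g_k|\le M$.

Next, let $r_k$ be the law of the walk in Step (i), run with $a=0$ and with the two branch probabilities at rotation $k$ exchanged. Differentiation also exchanges $|\cos\theta_k|$ and $|\sin\theta_k|$, so

$$
|\partial_kh_\omega|
\le|\partial_k\psi_k|\!\prod_{j\in\mathcal A\setminus\{k\}}\!|\psi_j|
=r_k(\omega)\prod_{j\in\mathcal A}u_j
\le r_k(\omega)\sqrt\kappa .
$$

Since $r_k$ has total mass one, summing over $\omega$ gives $\mathbb E|g_k|\le\sqrt\kappa$. ∎

### 2. High-probability bound

**Theorem 3** (Formal statement of Theorem 2). *Let $\rho$ be any state, $O\in\mathcal P_n$, $\theta\in\mathbb R^L$ and $a>0$. Then $\mathbb E\tilde g=\nabla f$. If $\delta\in(0,1)$, $0<\epsilon\le2\sqrt{L\kappa}$ and*

$$
B\ge\frac{4L\kappa\,(1+2a)^L}{a\epsilon^2}\,\ln\frac2\delta ,
$$

*then $\|\tilde g-\nabla f\|_2\le\epsilon$ with probability at least $1-\delta$. In particular, the number of paths in Eq. (1) suffices.*

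*Proof.* Unbiasedness follows from Lemma 1. Put $\lambda=\epsilon/(2v\sqrt L)$, so that $|\lambda g_k|\le\lambda M=\epsilon/(2\sqrt{L\kappa})\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma 1 gives

$$
\mathbb Ee^{\pm\lambda g_k}\le1\pm\lambda\partial_kf+\lambda^2v\le e^{\pm\lambda\partial_kf+\lambda^2v}.
$$

The vector $S=B(\tilde g-\nabla f)$ is a sum of $B$ independent copies of $g-\nabla f$. Hence $\mathbb E\cosh(\lambda S_k)\le e^{B\lambda^2v}$ for every $k$.

The function $\cosh\sqrt y=\sum_{m\ge0}y^m/(2m)!$ is convex for $y\ge0$. Applying it to the average of the $L$ numbers $\lambda^2S_k^2$ gives

$$
\mathbb E\cosh\frac{\lambda\|S\|_2}{\sqrt L}
\le\frac1L\sum_{k=1}^L\mathbb E\cosh(\lambda S_k)
\le e^{B\lambda^2v}.
$$

By Markov's inequality and $\cosh x\ge e^x/2$,

$$
\Pr\bigl(\|S\|_2\ge B\epsilon\bigr)
\le2\exp\Bigl(B\lambda^2v-\frac{B\lambda\epsilon}{\sqrt L}\Bigr)
=2\exp\Bigl(-\frac{B\epsilon^2}{4Lv}\Bigr)\le\delta. \qquad ∎
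$$

**Remark.** All the bounds of Lemma 1 can be attained at once, for every $a>0$. Take one qubit with $L=1$, $G_1=X$, $V_1=I$, $O=Z$, $\rho=(I+Y)/2$ and $\theta_1=0$. Then $\kappa=1$, and $g_1$ equals $M=(1+2a)/a$ with probability $1/M$ and vanishes otherwise.

## Appendix C: `SPPS`-driven gradient descent converges (Proof of Corollary 1)

We insert Lemma 1 into the standard descent argument [11], as Ref. [1] does. The batch size is chosen from the current iterate, so $\kappa_T$ need not be known in advance.

*Proof.* Write $O=\sum_mc_mO_m$ with distinct $O_m\in\{I,X,Y,Z\}^{\otimes n}$, and let $R=\|O\|_2$. Then $|f|\le R$ and $\sum_mc_m^2=2^{-n}\operatorname{Tr}O^2\le R^2$.

By Eq. (2), $f$ is affine in $(\cos\theta_k,\sin\theta_k)$ for each $k$. So $\partial_kf$ is half the difference of the values of $f$ at $\theta_k\pm\pi/2$. Applying this twice shows that all first and second partial derivatives have magnitude at most $R$. In particular, $\|\nabla^2f\|_2\le LR$.

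Take $a=1/L$. At step $t$, estimate the gradient for each $O_m$ from its own $\lceil\kappa(\theta^{(t)})\rceil\le2\kappa_T$ independent paths. Let $\tilde g^{(t)}$ be the combination of these estimates with coefficients $c_m$, and set $\theta^{(t+1)}=\theta^{(t)}-\eta\tilde g^{(t)}$.

Conditionally on $\theta^{(t)}$, Lemma 1 shows that $\tilde g^{(t)}$ is unbiased and that each coordinate has variance at most $L(1+2/L)^L\sum_mc_m^2\le e^2LR^2$. Hence

$$
\mathbb E\|\tilde g^{(t)}\|_2^2\le LR^2+e^2L^2R^2\le9L^2R^2 .
$$

Taylor's theorem now gives

$$
\mathbb Ef(\theta^{(t+1)})\le\mathbb Ef(\theta^{(t)})-\eta\,\mathbb E\|\nabla f(\theta^{(t)})\|_2^2+\tfrac92\eta^2L^3R^3 .
$$

Summing over $t=1,\dots,T$ and using $|f|\le R$, we obtain

$$
\min_{t\le T}\mathbb E\|\nabla f(\theta^{(t)})\|_2^2\le\frac{2R}{\eta T}+\frac92\,\eta L^3R^3 .
$$

For $\eta=\epsilon/(9L^3R^3)$ and the stated $T$, each term on the right is at most $\epsilon/2$. Each step uses at most $2N_O\kappa_T$ paths. ∎
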